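# When the Whole Equals the Sum of Parts: A Multivariate Faddeev Theorem for Information Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Clark and Raviv traced the inconsistencies of Partial Information Decomposition to the principle that the whole equals the sum of its parts (WESP), and called for structures beyond the antichain lattice. We ask which quantities can obey WESP on any structure. We express WESP as a grouping rule. If a piece of information is known to some variables and is independent of the others, then the value of the system is the value of that piece plus the average value after conditioning on it.

For any number of finite random variables, we prove that a continuous, relabeling-invariant quantity obeys this rule if and only if it is a linear combination of joint entropies. For continuous quantities that are also additive and bounded by a multiple of the entropy, the rule is needed only for pieces known to one variable. The proof also settles an analogue of Hilbert's third problem: two systems with rational probabilities are stably equidecomposable exactly when their joint entropies agree. Finally, for three variables, we give a convex program that defines a nonnegative, continuous and additive System Information Decomposition, which retains the rule for pieces known to all three.

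## I. Introduction

Partial Information Decomposition (PID) [1] aims to divide the information in a multivariate system into redundant, unique and synergistic atoms. The purpose of these atoms is to detect structure that joint entropies miss. For example, three pairwise shared bits have the same joint entropies as one common bit together with an XOR triple [2].

However, the natural requirements on the atoms conflict [3], [4]. Lyu, Clark and Raviv [5] attributed the conflict to WESP. They proposed System Information Decomposition (SID) for three variables and argued that a general theory must leave both WESP and the antichain lattice. They later showed that antichain atoms need not determine the total information [6]. These results concern one lattice. They leave open whether some other family of atoms, perhaps signed or infinite, could behave as disjoint parts and still see more than entropy does. In a similar direction, Rauh et al. [7] suggested revisiting chain rules outside that lattice.

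We address this question with a version of WESP that concerns a single quantity and mentions no lattice. The paper makes three contributions, all for finite alphabets and relabeling-invariant quantities.

(i) We determine all continuous quantities that obey this version of WESP, for every number of variables. They are the linear combinations of joint entropies (Theorem 1). If the quantity is also additive and entropy-bounded, WESP for private parts suffices (Theorem 2).

(ii) We show that joint entropies are a complete invariant of rational systems under cutting and pasting of parts, when auxiliary systems may be borrowed and returned (Corollary 2).

(iii) We show what can be achieved without the full rule, by giving an explicit three-variable SID that is nonnegative, continuous and additive (Proposition 1).

For one variable, (i) is Faddeev's characterization of entropy [8]. For two variables, Fullwood [9] characterized mutual information using our rule for common parts, an identity for Markov triangles, and further axioms. Related decomposability and randomization axioms appear in [10], [11]. Information cohomology [12] studies a different chain rule, which links functions of different marginals and allows conditioning on any variable. Within PID, the closest result is Gutknecht's theorem that a source chain rule contradicts nonnegativity for three or more sources [13]. Our theorems assume neither nonnegativity nor a lattice, and they find all solutions.

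Section II states the axiom. Section III constructs the three-variable decomposition. Section IV gives the main theorems, and Section V discusses them. Proofs are in the Appendix.

## II. Systems and Their Parts

Fix $n\ge1$ and let $[n]=\{1,\dots,n\}$. Logarithms are to base 2. The letters $A,B$ denote nonempty subsets of $[n]$.

**Definition 1 (System and Quantity).** A *system* $\mathbf X=(X_1,\dots,X_n)$ is a joint law of $n$ finite random variables, up to relabeling each alphabet and deleting symbols of probability zero. It is *rational* if all its probabilities are rational. A *quantity* is a real function $F$ on systems.

Write $X_A=(X_i)_{i\in A}$, and let $p_A$ be its law. In the product $\mathbf X\otimes\mathbf Y$, variable $i$ is $(X_i,Y_i)$, with $\mathbf X$ and $\mathbf Y$ independent. We call $F$

- *continuous* if it is continuous in the joint law for each fixed choice of alphabets;
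- *additive* if $F(\mathbf X\otimes\mathbf Y)=F(\mathbf X)+F(\mathbf Y)$;
- *entropy-bounded* if $|F(\mathbf X)|\le C\,H(X_{[n]})$ for some constant $C$.

Each atom of a relabeling-invariant decomposition is a quantity. For PID, the target counts as one of the $n$ variables. Nonnegative PID and SID atoms are automatically entropy-bounded.

**Definition 2 (Part).** A random variable $U$ is a *$B$-part* of $\mathbf X$ if
$$H(U\mid X_i)=0\ \text{ for all } i\in B,\qquad I(U;X_{[n]\setminus B})=0 .$$
The part is *private* if $|B|=1$, and *common* if $B=[n]$.

A $B$-part has an unambiguous place in a Venn diagram: inside the sets indexed by $B$ and outside all others. No synergy is needed to recover it.

Let $\langle U\rangle_B$ be the system in which the variables in $B$ equal $U$ and the others are constant. Write $\langle m\rangle_B$ when $U$ is uniform on $m$ symbols. Let $\mathbf X|u$ be the system conditioned on $U=u$.

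**WESP Axiom.** For every system $\mathbf X$, every $B$, and every $B$-part $U$ of $\mathbf X$,
$$F(\mathbf X)=F(\langle U\rangle_B)+\sum_u P(u)\,F(\mathbf X|u).\tag{1}$$

**Remark 1.** This axiom differs from PID Axiom 1 of [5], which requires the atoms of one system to add up to its mutual informations. Equation (1) expresses the interpretation of atoms as disjoint parts. Removing a piece of information changes each atom by exactly the contribution of that piece. For a private part, (1) covers an observer who uses a private coin to choose a measurement and records the choice.

Every joint entropy $H(X_A)$ satisfies (1). This follows from the chain rule if $A\cap B\ne\varnothing$, and from independence otherwise. Hence (1) also holds for the atoms $\mu_B$ of Yeung's I-measure [14], which are defined by
$$H(X_A)=\sum_{B:\,B\cap A\neq\varnothing}\mu_B(\mathbf X).\tag{2}$$
The matrix of this linear system is invertible by inclusion–exclusion. For $n=3$, the atom $\mu_{[3]}$ is the co-information $I(X_1;X_2)-I(X_1;X_2\mid X_3)$.

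## III. Three-variable System Information Decomposition

Let $n=3$ and $\{i,j,k\}=[3]$. The summation rule of SID [5] determines all atoms from one symmetric quantity $\operatorname{Red}$:
$$\begin{aligned}
\Psi(\{1\}\{2\}\{3\})&=\operatorname{Red}, &\qquad \Psi(\{i\}\{j\})&=I(X_i;X_j)-\operatorname{Red},\\
\Psi(\{i\}\{jk\})&=\operatorname{Red}-\mu_{[3]}, & \Psi(\{i\})&=H(X_i\mid X_j,X_k).
\end{aligned}$$
As in the earlier framework of Rosas et al. [15], these atoms are nonnegative exactly when
$$\max\{0,\mu_{[3]}\}\le \operatorname{Red}\le\min_{i\ne j}I(X_i;X_j).\tag{3}$$

The choice in [5], Gács–Körner common information, can violate (3). For three copies of a fair bit with small independent noise, it is zero while $\mu_{[3]}$ is close to one. The upper bound in (3), used as a measure in [15], is not additive. The measure of Bertschinger et al. [16] is additive, but it is not symmetric between the target and the sources. We modify their optimization by keeping the joint law of the sources and giving each source its own copy of the target.

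**Definition 3 (Two-copy Redundancy).** Let $\mathcal Q_k$ be the set of laws of $(X_i,X_j,T,T')$ under which $(X_i,X_j)$, $(X_i,T)$ and $(X_j,T')$ have the laws $p_{ij}$, $p_{ik}$ and $p_{jk}$. Put
$$R_k=I(X_i;X_k)+I(X_j;X_k)-\min_{Q\in\mathcal Q_k}I_Q(X_i,X_j;T,T'),$$
and $\operatorname{Red}=(R_1+R_2+R_3)/3$.

Each minimization is a convex program, because mutual information is convex in the channel when the input law is fixed.

**Proposition 1.** *The two-copy redundancy is symmetric, continuous and additive. It satisfies (3), and it satisfies (1) for common parts.*

The proof is in Appendix A. Now consider two systems from [2], built from independent fair bits $a,b,c$.

*System 1 (dyadic):* $\hat{\mathbf X}=\big((a,b),\,(b,c),\,(c,a)\big)$.

*System 2 (triadic):* $\bar{\mathbf X}=\big((a,c),\,(b,c),\,(a\oplus b,c)\big)$.

Their joint entropies agree. Applying (3) to their independent factors and using additivity gives $\operatorname{Red}(\hat{\mathbf X})=0$ and $\operatorname{Red}(\bar{\mathbf X})=1$. The next section shows that no quantity obeying the full axiom can make this distinction.

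## IV. Limitations of WESP-based Information Decomposition

**Theorem 1 (Characterization of WESP).** *Let $n\ge1$, and let $F$ satisfy the WESP Axiom.*

*(i) If two rational systems have the same joint entropies, then $F$ takes the same value on them. For this it suffices that $F$ be defined, and satisfy (1), on rational systems.*

*(ii) If $F$ is continuous, there are constants $c_A$ such that, for every system,*
$$F(\mathbf X)=\sum_A c_A\,H(X_A).\tag{4}$$

A generic joint law on alphabets of equal size, with $n\ge2$, has no nonconstant part. Thus (1) cannot be applied to it directly, and there is no induction on alphabet size as there is for one variable. Its value is forced by the larger systems in which it occurs as a conditional law.

**Theorem 2 (Private Parts Suffice).** *Let $F$ be additive and entropy-bounded, and suppose that it satisfies (1) for private parts. Then there are constants $c_A$ such that (4) holds for all rational systems. If $F$ is continuous, (4) holds for all systems.*

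Both theorems are proved in Appendix B. Substituting (2) into (4) gives the following.

**Corollary 1 (Uniqueness of the I-measure).** *If $F$ is continuous and satisfies the hypotheses of Theorem 1 or Theorem 2, then*
$$F(\mathbf X)=\sum_B F(\langle 2\rangle_B)\,\mu_B(\mathbf X).$$

Under these hypotheses, a synergy measure that vanishes on every copied bit $\langle2\rangle_B$ vanishes identically. Likewise, suppose that a two-source redundancy is one on the bit common to both sources and the target, and zero on the other copied bits. Then it is the co-information, and so equals $-1$ on XOR.

Theorem 1 also has a geometric form. A *collection* is a finite formal sum of rational systems with nonnegative rational weights. A *cut* replaces a summand $a\,\mathbf X$ by
$$a\,\langle U\rangle_B+\sum_u aP(u)\,(\mathbf X|u),$$
where $U$ is a $B$-part of $\mathbf X$. A *paste* is the inverse of a cut. Rational systems $\mathbf X,\mathbf Y$ are *stably equidecomposable* if, for some collection $\mathcal C$, finitely many cuts and pastes turn $\mathbf X+\mathcal C$ into $\mathbf Y+\mathcal C$.

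**Corollary 2 (Equidecomposability).** *Two rational systems are stably equidecomposable if and only if all their joint entropies agree.*

For polyhedra, Dehn's solution of Hilbert's third problem produced an invariant beyond volume. Corollary 2 says that rational systems have no such invariant beyond their entropies.

**Remark 2.** None of the three hypotheses of Theorem 2 can be dropped, even for continuous quantities and $n=3$. Appendix C gives examples and proves Corollary 2.

Systems 1 and 2 illustrate the method. The *profile* of a tuple $x$ is the vector $(p_A(x_A))_A$ of its marginal probabilities. The rule for private parts makes a quantity linear in the numbers of tuples with each profile (Lemma 2).

In the two systems, count the tuples that have positive probability on each member of a given family of subsets. The counts agree except when all three pairs, but not the triple, are required. There the counts are $8$ and $16$. Counts multiply under products, and
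$$3\cdot 8\cdot16=2\cdot8^2+16^2 .$$
Consequently, three copies of $\hat{\mathbf X}\otimes\bar{\mathbf X}$ have the same total profile counts as two copies of $\hat{\mathbf X}\otimes\hat{\mathbf X}$ and one of $\bar{\mathbf X}\otimes\bar{\mathbf X}$. Yet in any nonnegative additive SID, their total redundancies are $3$ and $2$.

## V. Discussion

*Conceptual implications.* Lyu, Clark and Raviv argued that WESP is incompatible with synergy. For WESP in the form (1) and continuous atoms, Corollary 1 proves this regardless of how the atoms are indexed. Passing to hypergraphs, adding relations between atoms, or allowing negative values leaves the conclusion unchanged. The obstruction is already present for two sources and a target.

*What must be given up.* Suppose that a continuous decomposition is additive, has entropy-bounded atoms, and contains more information than the joint entropies. By Theorem 2, it must violate (1) for a private part. Conditioning on information that one variable holds, and that is independent of all the others, must sometimes change an atom by something other than the contribution of that information. Proposition 1 shows that for three variables one can accept this and keep nonnegativity, symmetry, continuity and additivity.

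*Scope.* Our theorems use (1) as an exact identity at every variable, including the target. We do not classify quantities that obey it only approximately or only at the sources. We also do not extend Definition 3 beyond three variables.

## Appendix

### A. Proof of Proposition 1

Symmetry follows from the definition. It suffices to prove the other claims for each $R_k$. Write $J(Q)=I_Q(X_i,X_j;T,T')$.

*Lower bounds.* Taking $T=T'=X_k$ gives $R_k\ge\mu_{[3]}$. Next take the Markov chain $T-X_i-X_j-T'$ with the prescribed pair laws. For this law,
$$J=H(T,T')-H(T\mid X_i)-H(T'\mid X_j)=I(X_i;T)+I(X_j;T')-I(T;T').$$
Hence $R_k\ge I(T;T')\ge0$.

*Upper bounds.* Every $Q\in\mathcal Q_k$ has $J\ge I(X_j;T')$ and $J\ge I(X_i;T)$. Thus $R_k\le I(X_i;X_k)$ and $R_k\le I(X_j;X_k)$. Also,
$$\begin{aligned}J&\ge I(X_i;T,T')+I(X_j;T,T')-I(X_i;X_j)\\&\ge I(X_i;T)+I(X_j;T')-I(X_i;X_j),\end{aligned}$$
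so $R_k\le I(X_i;X_j)$.

*Additivity.* We follow the argument of [16]. A product of feasible laws is feasible for the product system. Conversely, a feasible law for a product system has a feasible marginal on each factor. The entropy $H(X_i,X_j)$ is the sum of its values on the factors, while $H(X_i,X_j\mid T,T')$ is at most the corresponding sum. Therefore the minima add.

*Continuity.* The set $\mathcal Q_k$ is a nonempty polytope with a fixed constraint matrix and a right-hand side that is linear in $p$. By Hoffman's bound [17], such a polytope depends continuously on the right-hand side in Hausdorff distance. Since $J$ is uniformly continuous, its minimum is continuous.

*Common parts.* Let $U$ be a common part. Under any feasible law, the values of $U$ read from $X_i,X_j,T,T'$ agree. The feasible laws are therefore exactly the mixtures, with weights $P(u)$, of feasible laws for the systems $\mathbf X|u$. Each of the three mutual informations in $R_k$ is $H(U)$ plus its conditional average. Since $R_k(\langle U\rangle_{[3]})=H(U)$, equation (1) follows. ∎

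### B. Proofs of Theorems 1 and 2

Until the final step, all systems are rational. *Case 1* refers to the hypotheses of Theorem 1, and *Case 2* to those of Theorem 2. Call $B$ *admissible* if (1) is assumed for $B$-parts. The *trivial system* has all variables constant. A *Venn system* is a product of systems $\langle m\rangle_B$.

#### 1) Normalization

A *logarithm* will mean any homomorphism $(\mathbb Q_{>0},\times)\to(\mathbb R,+)$.

**Lemma 1.** *There are logarithms $\ell_A$ such that, with*
$$L(\mathbf X)=-\sum_A\mathbb E\,\ell_A\big(p_A(X_A)\big),\qquad G=F-L,$$
*the quantity $G$ vanishes on the trivial system and satisfies*
$$G(\mathbf X)=\sum_uP(u)\,G(\mathbf X|u)\quad\text{for every $B$-part $U$ with $B$ admissible},\tag{5}$$
$$G(\mathbf X\otimes\mathbf Z)=G(\mathbf X)\quad\text{for every Venn system }\mathbf Z.\tag{6}$$

*Proof.* In both cases, $F(\mathbf X\otimes\langle m\rangle_B)=F(\mathbf X)+F(\langle m\rangle_B)$ for every $B$. Hence $\lambda_B(m)=F(\langle m\rangle_B)$ extends to a logarithm. By the invertibility of (2), there are logarithms $\ell_A$ with
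$$\lambda_B=\sum_{A:\,A\cap B\ne\varnothing}\ell_A .$$

The quantity $L$ is additive. It satisfies (1) for every $B$, because conditioning on a $B$-part divides $p_A$ by $P(u)$ on the conditional support if $A\cap B\ne\varnothing$, and leaves $p_A$ unchanged otherwise. Moreover, $L(\langle m\rangle_B)=\lambda_B(m)$. Thus $G(\langle m\rangle_B)=0$, and (6) holds.

Let $B$ be admissible and let $P(u)=m_u/m$. A variable $U$ with this law can be realized as a $B$-part of $\langle m\rangle_B$, with conditional systems $\langle m_u\rangle_B$. So (1) gives $G(\langle U\rangle_B)=0$, and (5) follows. ∎

Our goal is to prove $G=0$.

#### 2) Linearity in profile counts

Let $\mathcal X_i$ be the support of $X_i$, and let $\mathcal X_A=\prod_{i\in A}\mathcal X_i$. Let $N_\nu(\mathbf X)$ count the tuples $x\in\mathcal X_{[n]}$ with profile $(p_A(x_A))_A=\nu$. Tuples of joint probability zero are included.

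**Lemma 2.** *Let $\mathbf X^j$ be finitely many systems and let $a_j\in\mathbb Q$. If $\sum_ja_jN_\nu(\mathbf X^j)=0$ for every $\nu$, then $\sum_ja_jG(\mathbf X^j)=0$.*

*Proof.* Realize all the systems on one finite uniform probability space $\Omega$. Any $n$ partitions $\pi_1,\dots,\pi_n$ of $\Omega$ define a system. Write $G(\pi_1,\dots,\pi_n)$ for its value, and let $\mathbf 1_\pi\in\mathbb Q^{2^\Omega}$ be the indicator vector of the set of blocks of $\pi$.

Fix $\pi_2,\dots,\pi_n$, and suppose that
$$\sum_{t=1}^{s}\mathbf 1_{\rho_t}=\sum_{t=1}^{s'}\mathbf 1_{\rho'_t}$$
for partitions $\rho_t,\rho'_t$. Counting the blocks that contain a fixed point shows that $s=s'$.

Let $U$ be uniform on $[s]$ and independent of $\omega\in\Omega$. Let the first variable consist of $U$ and the block of $\rho_U$ containing $\omega$. Then $U$ is a private part. By (5), the value of this system is $s^{-1}\sum_tG(\rho_t,\pi_2,\dots,\pi_n)$.

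Given $\omega$, the symbol $(t,E)$ has probability $\mathbf 1\{\omega\in E\}/s$, which depends only on the block $E$. Matching equal blocks therefore relabels this system into the one built from the $\rho'_t$. So the two averages agree.

After clearing denominators, this shows that $G$ respects every rational linear relation among the vectors $\mathbf 1_{\pi_1}$. The same holds in each argument. Choose a basis of their span from among these vectors, extend its coordinate functionals to $\mathbb Q^{2^\Omega}$, and expand one argument at a time. We obtain a multilinear formula
$$G(\pi_1,\dots,\pi_n)=\sum_{E_1\in\pi_1,\dots,E_n\in\pi_n}g(E_1,\dots,E_n)$$
for some real function $g$.

The left side is invariant under permutations of $\Omega$, so we may average $g$ over those permutations. The averaged function depends only on the sizes of the Venn regions of $E_1,\dots,E_n$. By inclusion–exclusion, it depends only on the numbers $|\bigcap_{i\in A}E_i|/|\Omega|$, which form the profile. Thus $G(\mathbf X^j)=\sum_\nu g(\nu)N_\nu(\mathbf X^j)$ with the same $g$ for every $j$. ∎

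#### 3) Spectra

A *complex* $\Delta$ is a family of nonempty subsets of $[n]$ that contains all singletons and is closed under taking nonempty subsets. Its two-element members form its *graph*. It is *decomposable* if it consists of all cliques of a graph with no chordless cycle of length at least four.

When $p_A(x_A)>0$, put
$$r_A(x_A)=\prod_{B\subseteq A}p_B(x_B)^{(-1)^{|A|-|B|}},\qquad\text{so that}\qquad p_A=\prod_{B\subseteq A}r_B .$$
Otherwise put $r_A(x_A)=1$. Define
$$q_\Delta(x)=\prod_{A\in\Delta}r_A(x_A)\,\mathbf 1\{p_A(x_A)>0\}.$$
This is the Kirkwood–Kikuchi product of marginals. For $y\in\mathcal X_V$, write $q_\Delta(y)=\sum_{x:\,x_V=y}q_\Delta(x)$.

We use a standard fact about decomposable models [18]:
$$\Delta\text{ decomposable and }V\in\Delta\quad\Longrightarrow\quad q_\Delta(y)=p_V(y)\ \text{ for all }y\in\mathcal X_V.\tag{7}$$
In particular, $q_\Delta$ then has total mass one.

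To check (7), first note that $q_\Delta=p_V$ if $V$ is the whole vertex set. Otherwise there is a vertex $v\notin V$ whose neighborhood $D$ is a clique. This is clear for a complete graph, and a noncomplete chordal graph has two nonadjacent vertices with clique neighborhoods [19]. The factors of $q_\Delta$ involving $v$ multiply to $p(x_v\mid x_D)$ wherever the remaining factors are nonzero. Summing over $x_v$ deletes $v$, and induction gives (7).

Let $\Gamma$ be the multiplicative group of vectors $(\gamma_A)_A$ of positive rationals. Let $\Gamma_\Delta$ be the corresponding group with coordinates $A\in\Delta$. In the group algebra $\mathbb Q[\Gamma_\Delta]$, define the *spectrum*
$$\sigma_\Delta(\mathbf X)=\sum_xq_\Delta(x)\,\big[(r_A(x_A))_{A\in\Delta}\big].$$
Spectra multiply under $\otimes$. Moreover,
$$\sum_ja_j\sigma_\Delta(\mathbf X^j)=0\ \text{ for every complex }\Delta\quad\Longrightarrow\quad\sum_ja_jG(\mathbf X^j)=0.\tag{8}$$

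Indeed, suppose that some net count $\sum_ja_jN_\nu(\mathbf X^j)$ is nonzero. Choose such a $\nu$ whose support $\Delta$ is maximal. This support is a complex. The positive vectors $(p_A)_{A\in\Delta}$ and $(r_A)_{A\in\Delta}$ determine each other, and they determine $q_\Delta$. Every other profile that agrees with $\nu$ on $\Delta$ has larger support, and hence has net count zero. So a coefficient of $\sum_ja_j\sigma_\Delta(\mathbf X^j)$ is nonzero, contrary to the hypothesis. Lemma 2 now gives (8).

Let $\mathcal R$ be the product of the algebras $\mathbb Q[\Gamma_\Delta]$ over decomposable $\Delta$ only. We regard $\sigma(\mathbf X)=(\sigma_\Delta(\mathbf X))_\Delta$ and $q(y)=(q_\Delta(y))_\Delta$ as elements of $\mathcal R$. For $\gamma\in\Gamma$, let $[\gamma]\in\mathcal R$ be the tuple of its restrictions. Let $\mathcal R_0$ be the rational span of all elements $[\gamma]\sigma(\mathbf X)$.

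**Lemma 3.** *There is a $\mathbb Q$-linear map $\Lambda:\mathcal R_0\to\mathbb R$ with $\Lambda([\gamma]\sigma(\mathbf X))=G(\mathbf X)$ for all $\gamma$ and $\mathbf X$.*

*Proof.* **Step 1: Only decomposable complexes are needed in (8).**

Let $\Delta$ be non-decomposable. If it is not the clique complex of its graph, let $K$ be a minimal set outside $\Delta$ with $|K|\ge3$. Otherwise let $K$ be the vertex set of a chordless cycle of length at least four. In either case, no member of $\Delta$ contains $K$.

Let $\mathbf Z$ and $\mathbf Z'$ be the products of $\langle2\rangle_B$ over the nonempty $B\subseteq K$ of even and odd size, respectively. For $A\in\Delta$, the set $K\setminus A$ is nonempty. Hence $A$ meets equally many even and odd subsets of $K$, and $p_A$ has the same constant nonzero value in both systems. It follows that $\sigma_\Delta(\mathbf Z)$ and $\sigma_\Delta(\mathbf Z')$ are proportional. Their ratio is the ratio of the numbers of tuples with $q_\Delta>0$.

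For $\langle2\rangle_B$, that number is $2^{\beta(B)}$, where $\beta(B)$ counts the components of the graph induced on $B$. Therefore
$$\sigma_\Delta(\mathbf Z)=\kappa\,\sigma_\Delta(\mathbf Z'),\qquad \log\kappa=\sum_{B\subseteq K}(-1)^{|B|}\beta(B).$$
For the first kind of $K$, every $\beta(B)$ is one, so $\log\kappa=-1$. For a chordless cycle,
$$\beta(B)=|B|-\#\{\text{edges within }B\}+\mathbf 1\{B=K\}.$$
The alternating sums of the first two terms vanish, so $\log\kappa=\pm1$. In both cases $\kappa\ne1$.

Now replace every $\mathbf X^j$ in a formal combination by
$$\frac{\mathbf X^j\otimes\mathbf Z-\kappa\,\mathbf X^j\otimes\mathbf Z'}{1-\kappa}.$$
By (6), the total value of $G$ is unchanged. The total $\Delta$-spectrum becomes zero, and total spectra that were zero remain zero. Repeat this for every non-decomposable $\Delta$ and apply (8). We conclude that $\sum_ja_j\sigma(\mathbf X^j)=0$ in $\mathcal R$ implies $\sum_ja_jG(\mathbf X^j)=0$.

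**Step 2: Shifts.**

By (7), $\sigma(\langle m\rangle_B)=[\gamma]$, where $\gamma_A=m^{(-1)^{|A|}}$ for $A\subseteq B$ and $\gamma_A=1$ otherwise. These vectors generate $\Gamma$, because their exponents form a triangular matrix with diagonal entries $\pm1$. So every $[\gamma]$ is a quotient of spectra of Venn systems.

Given a relation $\sum_ja_j[\gamma^j]\sigma(\mathbf X^j)=0$, multiply it by all the denominators. It becomes $\sum_ja_j\sigma(\mathbf X^j\otimes\mathbf Z^j)=0$ for some Venn systems $\mathbf Z^j$. Step 1 and (6) give $\sum_ja_jG(\mathbf X^j)=0$. Hence $\Lambda$ is well defined. ∎

The trivial system has spectrum $1$. Thus, for $\gamma\in\Gamma$ and $w\in\mathcal R_0$,
$$\Lambda([\gamma]w)=\Lambda(w),\qquad\Lambda([\gamma])=0.\tag{9}$$

#### 4) Padding

A *marking* of $\mathbf X$ is a family $\gamma$ of functions $\gamma_A:\mathcal X_A\to\mathbb Q_{>0}$. Put
$$M(\mathbf X,\gamma)=\sum_xq(x)\,\big[(\gamma_A(x_A))_A\big]\in\mathcal R.$$
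We realize this element by attaching additive secret shares to $\mathbf X$.

Choose positive integers $c,m$ such that all the numbers
$$k_A(x_A)=c\,r_A(x_A)/\gamma_A(x_A)$$
are integers between $1$ and $m$. Given $\mathbf X=x$, and independently for each $A$, draw $(W_{A,i})_{i\in A}$ uniformly from the vectors in $\mathbb Z_m^A$ whose sum lies in $\{0,\dots,k_A(x_A)-1\}$. In the *padded system* $\mathbf X^\gamma$, variable $i$ is $\big(X_i,(W_{A,i})_{A\ni i}\big)$.

**Lemma 4.** *For every such choice of $c,m$, we have $M(\mathbf X,\gamma)\in\mathcal R_0$ and $\Lambda(M(\mathbf X,\gamma))=G(\mathbf X^\gamma)$.*

*Proof.* Any proper subfamily of $(W_{A,i})_{i\in A}$ is uniform, whatever $x$ is. So the conditional law, given $x$, of the shares held by a set $D$ of variables is
$$m^{-2^{n-1}|D|}\prod_{A\subseteq D}\frac m{k_A(x_A)}\,\mathbf 1\Big\{\Big(\sum_{i\in A}w_{A,i}\Big)\bmod m<k_A(x_A)\Big\}.\tag{10}$$
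This depends on $x$ only through $x_D$. The $D$-marginal of the padded system is therefore $p_D(x_D)$ times (10).

On its support, the padded $r_A$ equals $r_Am/k_A=(m/c)\gamma_A$, with an extra constant factor $m^{-2^{n-1}}$ when $|A|=1$. The padded $q_\Delta(x,w)$ equals $q_\Delta(x)\,m^{-n2^{n-1}}$ times the factors in (10) indexed by $A\in\Delta$. Its sum over $w$ is $q_\Delta(x)$.

Thus $\sigma(\mathbf X^\gamma)=[\theta]M(\mathbf X,\gamma)$ for a constant $\theta\in\Gamma$. Apply Lemma 3. ∎

#### 5) Mixed differences vanish

Let $[t]_A\in\mathcal R$ correspond to the vector with $t$ in coordinate $A$ and $1$ elsewhere. Fix a nonempty family $\mathcal S$ of nonempty subsets of $[n]$, and let $V$ be its union. For positive rationals $g=(g_A)_{A\in\mathcal S}$, put
$$\delta(g)=\prod_{A\in\mathcal S}\big([g_A]_A-1\big).$$

Fix $y\in\mathcal X_V$. For $\mathcal T\subseteq\mathcal S$, let $\gamma^{\mathcal T}_A(x_A)=g_A$ if $A\in\mathcal T$ and $x_A=y_A$, and let $\gamma^{\mathcal T}_A(x_A)=1$ otherwise. Expanding the product gives
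$$q(y)\,\delta(g)=\sum_{\mathcal T\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal T|}M(\mathbf X,\gamma^{\mathcal T})\in\mathcal R_0.\tag{11}$$

**Lemma 5.** *In both cases, $\Lambda(q(y)\delta(g))=0$.*

*Proof.* Write $\delta=\delta(g)$. By (9), $\Lambda(\delta)=0$.

**Case 1.** For an integer $s\ge0$, let $\mathbf Z$ be the product of $\langle2^s\rangle_B$ over all pairs $B\subseteq V$. Thus each pair shares its own independent coin. Apply (11) to $\mathbf X\otimes\mathbf Z$ at the point $(y,0)$, where $0$ means that every copy of every coin is zero.

In each resulting padded system, the coin of a pair $B$ is a $B$-part. Indeed, by (10), the shares outside $B$ depend only on the variables of $\mathbf X\otimes\mathbf Z$ outside $B$, and these are independent of that coin. This remains true after conditioning on other coins.

Conditioning on all coins, say $\mathbf Z=z$, leaves a padded version of $\mathbf X$. Its marking is $\gamma^{\mathcal T}(\cdot,z)$ divided by the factors $r_A$ of $\mathbf Z$, which are constants. So (5), (9) and Lemma 4 give
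$$\Lambda\big(M(\mathbf X\otimes\mathbf Z,\gamma^{\mathcal T})\big)=\sum_zP(z)\,\Lambda\big(M(\mathbf X,\gamma^{\mathcal T}(\cdot,z))\big).$$

Take the alternating sum over $\mathcal T$. If $z\ne0$, then $z_A\ne0$ for some $A\in\mathcal S$, because $\mathcal S$ covers $V$. The marking $\gamma^{\mathcal T}(\cdot,z)$ then does not depend on whether $A\in\mathcal T$, so these terms cancel. Only $z=0$ remains:
$$\Lambda\big(q^{\mathbf Z}(0)\,q(y)\,\delta\big)=P(\mathbf Z=0)\,\Lambda\big(q(y)\,\delta\big),$$
where $q^{\mathbf Z}$ denotes $q$ computed for $\mathbf Z$.

Let $d(\Delta)$ be the number of pairs in $V$ that are not in $\Delta$. A pair contributes the factor $2^{-s}$ to $q^{\mathbf Z}_\Delta(0)$ if it is in $\Delta$, and $2^{-2s}$ otherwise. Hence $q^{\mathbf Z}_\Delta(0)=P(\mathbf Z=0)\,2^{-sd(\Delta)}$. Writing $2^{-sd}$ for the tuple $(2^{-sd(\Delta)})_\Delta$, we obtain
$$\Lambda\big(2^{-sd}\,q(y)\,\delta\big)=\Lambda\big(q(y)\,\delta\big)\qquad\text{for all }s\ge0.\tag{12}$$

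Choose a rational polynomial $\sum_sa_st^s$ that equals $1$ at $t=1$ and vanishes at $t=2^{-j}$ for $1\le j\le\binom n2$. Sum (12) with the weights $a_s$. With $e=(\mathbf 1\{d(\Delta)=0\})_\Delta$, this shows that $e\,q(y)\,\delta\in\mathcal R_0$ and
$$\Lambda\big(q(y)\,\delta\big)=\Lambda\big(e\,q(y)\,\delta\big).\tag{13}$$

Applied to the trivial system, (13) gives $\Lambda(e\delta)=\Lambda(\delta)=0$. For decomposable $\Delta$, the condition $d(\Delta)=0$ means that $V\in\Delta$. So (7) gives $e\,q(y)=p_V(y)\,e$. The right side of (13) is therefore $p_V(y)\Lambda(e\delta)=0$.

**Case 2.** Suppose first that $\mathcal S=\{V\}$. Then $\delta$ vanishes in every component with $V\notin\Delta$. By (7), $q(y)\delta=p_V(y)\delta$, and the claim follows.

Now let $|\mathcal S|\ge2$, and put $\Phi(t)=\Lambda\big(q(y)\,\delta((g_A^t)_{A\in\mathcal S})\big)$ for integers $t\ge1$. We have
$$[g_A^t]_A-1=\big(1+[g_A]_A+\dots+[g_A^{t-1}]_A\big)\big([g_A]_A-1\big).$$
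Hence (9) gives $\Phi(t)=t^{|\mathcal S|}\Phi(1)$.

On the other hand, (11) and Lemma 4 express $\Phi(t)$ as a signed sum of $2^{|\mathcal S|}$ values of $G$ on padded systems. Their markings take the values $1$ and $g_A^t$. We can therefore choose $c=c_0c_1^t$ and $m=m_0m_1^t$, with positive integers $c_0,c_1,m_0,m_1$ independent of $t$.

These systems have entropy $O(t)$, so $F=O(t)$ on them. By (10), their nonzero marginal probabilities have the form $ab^t$, with $(a,b)$ in a fixed finite set of pairs of positive rationals. So $L=O(t)$ as well. Thus $\Phi(t)=O(t)$, which forces $\Phi(1)=0$. ∎

#### 6) Conclusion

Write each factor $[r_A(x_A)]_A$ as $1+([r_A(x_A)]_A-1)$ and expand. Since $\sum_xq(x)=1$,
$$\sigma(\mathbf X)=1+\sum_{\mathcal S\ne\varnothing}\ \sum_{y\in\mathcal X_{\cup\mathcal S}}q(y)\,\delta\big((r_A(y_A))_{A\in\mathcal S}\big).$$
By Lemma 5 and (9), $G(\mathbf X)=\Lambda(\sigma(\mathbf X))=0$. So $F=L$ on rational systems in both cases.

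For a prime $b$, let $v_b$ be the $b$-adic valuation, and put $h_{A,b}=-\mathbb E\,v_b(p_A(X_A))\in\mathbb Q$. Then
$$H(X_A)=\sum_bh_{A,b}\log b,\qquad F(\mathbf X)=\sum_{A,b}h_{A,b}\,\ell_A(b).$$
The numbers $\log b$ are linearly independent over $\mathbb Q$. Hence the joint entropies determine every $h_{A,b}$, and so they determine $F(\mathbf X)$. This proves Theorem 1(i).

The remaining step is the classical one from Faddeev's theorem. Fix $B$ and write $\lambda=\lambda_B$. For $m\ge2$, let $U_m$ have law $(1/m,1-1/m)$. Then
$$\varepsilon_m:=F(\langle U_m\rangle_B)=\lambda(m)-\frac{m-1}m\lambda(m-1).$$
Either continuity or the entropy bound gives $\varepsilon_m\to0$. Since $m\lambda(m)=\sum_{k=2}^mk\varepsilon_k$, we get $\lambda(m)/m\to0$. Consequently,
$$\lambda(m)-\lambda(m-1)=\varepsilon_m-\lambda(m-1)/m\to0 .$$

By Erdős's theorem [20], an additive arithmetic function whose consecutive differences tend to zero is a constant multiple of $\log$. So every $\lambda_B$, and hence every $\ell_A$, is such a multiple. This proves (4) on rational systems. Rational laws are dense in each probability simplex, so continuity extends (4) to all systems. Theorem 1(ii) and Theorem 2 follow. ∎

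### C. Proofs of Corollary 2 and Remark 2

*Corollary 2.* Cuts preserve the weighted sum of each joint entropy, so equal entropies are necessary.

Conversely, let $\mathbf X,\mathbf Y$ have equal joint entropies. Work in the rational vector space whose basis is the set of rational systems. Consider the span of the differences between the two sides of a cut. If $\mathbf X-\mathbf Y$ were outside this span, some linear functional would vanish on the span and separate $\mathbf X$ from $\mathbf Y$. This would contradict Theorem 1(i).

Hence $\mathbf X-\mathbf Y=\sum_j(\mathcal A_j-\mathcal B_j)$, where each pair of collections $\mathcal A_j,\mathcal B_j$ is related by one cut or paste. Put $\mathcal C=\sum_j\mathcal B_j$. Then $\mathbf X+\mathcal C=\mathbf Y+\sum_j\mathcal A_j$, and these cuts and pastes turn it into $\mathbf Y+\mathcal C$. ∎

*Remark 2.* We drop each hypothesis in turn.

*Without the rule for private parts.* The two-copy redundancy is continuous, additive and entropy-bounded. It separates Systems 1 and 2, so it is not of the form (4).

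*Without additivity.* Take
$$F=\mathbb E\left|\log\frac{p_{12}(X_1,X_2)}{p_1(X_1)p_2(X_2)}\right|.$$
The expression inside the expectation is at most $-\log p_{12}$, so $F$ is continuous and entropy-bounded. Conditioning on a private part leaves the ratio unchanged, so (1) holds for private parts. This quantity agrees with $I(X_1;X_2)$ on every $\langle2\rangle_B$. It exceeds $I(X_1;X_2)$ on a dependent pair with full support, so it is not of the form (4).

*Without the entropy bound.* Take
$$F=\operatorname{Cov}\big(\log p_1(X_1),\log p_2(X_2)\big),$$
which is continuous and additive. Given a private part, at least one of the two logarithms has constant conditional mean. The law of total covariance therefore gives (1) for private parts. This quantity vanishes on every $\langle2\rangle_B$ but is positive on a nonconstant biased bit shared by $X_1$ and $X_2$. So it is not of the form (4). ∎
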